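# Maximum Likelihood on Resolved Four Taxa Trees: Sharp Bounds on Strict Local Maxima in the Two State Model

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The likelihood of a fixed evolutionary tree can have several local maxima. Chor, Khetan and Snir (2003) solved the likelihood equations for four taxa and two states under a molecular clock. They asked how many local maxima are possible without the clock, where the known cases were one, two, or infinitely many.

We answer this question for *resolved* trees, meaning that all edge lengths are finite and the central edge has positive length. In the symmetric two state model, for arbitrary data, a four taxa topology has at most *four* strict local maxima among resolved trees. At most *three* of them have all five lengths positive. Both bounds are attained: four on an alignment of 44 sites, and three on alignments whose proportion of constant sites is arbitrarily close to one.

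The proof reduces the likelihood equations to equations in one variable. We write these as integral transforms of explicit densities, and count their roots by a rule of signs. No computer algebra is needed.

**Keywords:** maximum likelihood, phylogenetic trees, local maxima, 2-state model, rule of signs

## 1. INTRODUCTION

Maximum likelihood (ML) reconstruction [5] requires optimizing the edge lengths of each candidate tree. This is done by local search, so the number of local maxima matters. Steel [11] showed that four taxa suffice for the ML point not to be unique, using extreme values of the edge parameters. Chor, Hendy, Holland and Penny [2] found large families of four taxa data with multiple maxima, including continua.

Under a molecular clock, Yang [12] solved the two state model on three taxa, and Chor, Khetan and Snir [3] solved it on four. The latter paper closes by asking for the number of local ML points on four taxa without a clock.

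Hoşten, Khetan and Sturmfels [7, Example 15] later computed that the equations without a clock have 14 complex solutions for generic data. They reported instances with two local maxima in the probability simplex. More recent work treats the landscape for data drawn from the model [4], and uniqueness for clock-like Jukes–Cantor triplets under restrictions on the data [1]. For the question of [3], we know of no earlier example with three strict local maxima, and no sharp upper bound.

We show that a resolved tree has at most four strict local maxima, of which at most three have all lengths positive, and that neither bound can be lowered. Star trees and infinite edge lengths are not covered.

Our tools are classical. Following solutions along a Lagrange multiplier is the method Martínez [10] used for quadratic functions on spheres. The rule of signs is an instance of variation diminishing [9], and the boundary is handled by Morse theory [8], which is also used in [1]. What makes these tools effective here is that the relevant densities are explicit, and any two of them cross at most once.

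Section 2 states the theorem and factors the likelihood. Section 3 reduces the likelihood equations to one variable, and Section 4 develops the sign rules. Sections 5 and 6 prove the bounds three and four. Section 7 gives the examples, and Section 8 lists open questions. The appendix proves one technical claim.

## 2. DEFINITIONS, NOTATIONS, AND A FACTORIZATION

### 2.1 Definitions and Notations

Fix the tree $T=(12)(34)$. An edge of length $q$ has parameter $\theta=e^{-2q}$, and changes the state with probability $(1-\theta)/2$. The root distribution is uniform. We write $\theta_1,\dots,\theta_4$ for the pendant edges and $\theta_5$ for the central edge.

A point $\theta$ is *resolved* if $0<\theta_1,\dots,\theta_4\le1$ and $0<\theta_5<1$. It is *positive* if all five parameters lie in $(0,1)$.

As in [3], a split is named by its side that avoids taxon 4. The data are the split counts
$$\hat s=[\hat s_\emptyset,\hat s_1,\hat s_2,\hat s_{12},\hat s_3,\hat s_{13},\hat s_{23},\hat s_{123}],$$
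which may be any nonnegative reals. The likelihood is $L=\prod_\alpha s_\alpha^{\hat s_\alpha}$, where $s_\alpha(\theta)$ is the probability of split $\alpha$. A *local ML point* is a resolved point at which $L$ has a local maximum.

**THEOREM 1.** *For every $\hat s$, the tree $T$ has at most four strict local ML points, and at most three of them are positive. Both bounds are attained.*

A local ML point that is not strict is a limit of other local ML points. This gives the following consequence.

**COROLLARY 2.** *The number of local ML points is infinite or at most four. The number of positive ones is infinite or at most three.*

### 2.2 Factoring the Likelihood

Let $\varepsilon,\delta,\eta\in\{\pm1\}$ record agreement ($+$) or disagreement ($-$) in the pairs of taxa $12$, $34$ and $13$. Put
$$c=\theta_1\theta_2,\quad c'=\theta_3\theta_4,\quad r_\pm=\frac{\theta_1\pm\theta_2}{1\pm c},\quad r'_\pm=\frac{\theta_3\pm\theta_4}{1\pm c'}.$$
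By the Hadamard conjugation [6], the split with signs $\varepsilon,\delta,\eta$ has probability
$$\tfrac18\big[(1+\varepsilon c)(1+\delta c')+\eta\theta_5(\theta_1+\varepsilon\theta_2)(\theta_3+\delta\theta_4)\big]
=\tfrac18(1+\varepsilon c)(1+\delta c')(1+\eta\theta_5r_\varepsilon r'_\delta).\tag{1}$$

Set $w=\theta_5r_+r'_+$, $x=r_-/r_+$ and $y=r'_-/r'_+$. The splits fall into four classes:

| $i$ | $\varepsilon,\delta$ | $z_i=\theta_5r_\varepsilon r'_\delta$ | $n_i^+$ | $n_i^-$ |
|---|---|---|---|---|
| 0 | $+,+$ | $w$ | $\hat s_\emptyset$ | $\hat s_{12}$ |
| 1 | $-,+$ | $wx$ | $\hat s_2$ | $\hat s_1$ |
| 2 | $+,-$ | $wy$ | $\hat s_{123}$ | $\hat s_3$ |
| 3 | $-,-$ | $wxy$ | $\hat s_{13}$ | $\hat s_{23}$ |

Write $N_i=n_i^++n_i^-$, $A_i=n_i^+-n_i^-$ and $d_i=A_i/N_i$. Define $a_i\le b_i$ by $a_i+b_i=N_i$ and $4a_ib_i=A_i^2$. On $D=(0,1)\times[-1,1]^2$ let
$$F(w,x,y)=\sum_{i=0}^3\big[n_i^+\ln(1+z_i)+n_i^-\ln(1-z_i)\big].$$

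**CLAIM 1.** *Suppose all $N_i>0$, and put*
$$R=\frac{N_0+N_2}{N_1+N_3},\qquad R'=\frac{N_0+N_1}{N_2+N_3}.$$
*Local ML points exist only if $R,R'>1$, which forces $N_0>N_3$. In that case they correspond to the local maxima of $F$ on $D$ that satisfy*
$$w^2<\frac{R^2-1}{R^2-x^2}\cdot\frac{R'^2-1}{R'^2-y^2}.\tag{2}$$
*The correspondence preserves strictness, and the positive points are those with $|x|,|y|<1$.*

**PROOF.** The likelihood vanishes if $c=1$ or $c'=1$. For fixed $c<1$, the value of $x$ increases from $-1$ to $1$ as $\theta_1$ goes from $c$ to $1$, and likewise for $y$. So $(c,c',w,x,y)$ are coordinates, ranging over the relatively open subset $w<r_+r'_+$ of $(0,1)^2\times D$.

By (1), $\ln L$ is the sum of $F$, a strictly concave function of $c$, and a strictly concave function of $c'$. The last two are stationary where $\frac{1+c}{1-c}=R$ and $\frac{1+c'}{1-c'}=R'$. There $1-r_-^2=R^2(1-r_+^2)$, so $r_+^2=(R^2-1)/(R^2-x^2)$, and similarly for $r'_+$. □

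Call the data *generic* if the following hold:

- All counts are positive, all $A_i\neq0$, the $a_i$ are distinct, and $d_0d_3\ne d_1d_2$.
- Every zero of $\nabla F$ in $D$ is nondegenerate and has $0<|x|,|y|<1$.
- Wherever $|x|=|y|=1$ and $\partial_wF=0$, both $\partial_xF$ and $\partial_yF$ are nonzero.

**CLAIM 2.** *It suffices to prove the upper bounds for generic data.*

**PROOF.** For fixed $N_i$ we have $\partial F/\partial A_i=\operatorname{artanh}z_i$. Since $(w,x,y)\mapsto z$ is an immersion, the derivative of $\nabla F$ with respect to the $A_i$ has rank three. Apply the parametric form of Sard's theorem to the interior of $D$, to the planes where $x$ or $y$ lies in $\{0,\pm1\}$, and to the four corner lines. It shows that almost all data are generic.

Now take any data and finitely many strict local ML points. Surround them by small disjoint compact neighborhoods in the resolved set, using only positive points around a positive maximum. Each neighborhood contains a positive point where $L$ exceeds its maximum on the relative boundary.

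Increasing the counts slightly cannot raise $L$ anywhere, and changes it little at the chosen points. So each neighborhood still contains a local maximum. The new counts can be chosen generic. □

## 3. THE LIKELIHOOD EQUATIONS

In Sections 3–6 the data are generic and $N_0>N_3$. By the symmetries $x\mapsto-x$, $y\mapsto-y$ and $x\leftrightarrow y$, we may assume
$$A_1,A_2>0,\qquad a_1<a_2.$$
A *critical point* is a zero of $\nabla F$ in $D$, so it has $z_0>|z_3|$. We call it a *saddle* if it is not a local maximum.

### 3.1 Reduction to One Variable

In the variables $\ln|z_i|$, the constraint $z_0z_3=z_1z_2$ is linear. Lagrange's condition therefore reads
$$\varphi_1(z_1)=\varphi_2(z_2)=t,\qquad\varphi_0(z_0)=\varphi_3(z_3)=-t,\qquad\varphi_i(z)=\frac{z(A_i-N_iz)}{1-z^2}.\tag{3}$$
At a critical point $t\ne0$, because $d_0d_3\ne d_1d_2$.

Drop the index for a moment. The equation $\varphi(z)=\lambda$ is quadratic, and is solvable in $(-1,1)$ exactly when $\lambda\le a$. We call $\lambda$ the *level*. The solutions are the *large root* $\operatorname{sgn}(A)\,\ell(\lambda)$ and the *small root* $\operatorname{sgn}(A)\,m(\lambda)$, where
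$$\ell(\lambda)=\frac{\sqrt{ab}+\sqrt{(a-\lambda)(b-\lambda)}}{N-\lambda},\qquad m(\lambda)=\frac{\lambda}{\sqrt{ab}+\sqrt{(a-\lambda)(b-\lambda)}}.\tag{4}$$

The function $\ell$ is positive and decreasing, with $\ell(0)=|d|$. The function $m$ is increasing and has the sign of $\lambda$. They meet at $\lambda=a$, and $\ell m=\lambda/(N-\lambda)$. Moreover,
$$m(\lambda)/\lambda\ \text{ is increasing, and equals } 1/|A|\text{ at }\lambda=0.\tag{5}$$

A choice of one root for each $i$ gives a *branch* of solutions of (3), parametrized by $t$. Apart from signs, the remaining equation is $G=0$, where
$$G=\ln\Big|\frac{z_1z_2}{z_0z_3}\Big|,\qquad\frac{dG}{dt}=\sum_i\frac1{h_i},\qquad h_i=z_i\varphi_i'(z_i).$$
Call $z_i$ *convex* if $h_i>0$. This happens exactly for a small root at a level in $(0,a_i)$. Otherwise $h_i<0$, except at the double root and at $z_i=0$.

**CLAIM 3.** *Consider a critical point.*

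(a) *If all $h_i\le0$ and at most one vanishes, it is a nondegenerate maximum.*

(b) *If one $h_i$ is positive and three are negative, it is a nondegenerate maximum, degenerate, or a saddle according as $\sum1/h_i$ is positive, zero, or negative.*

(c) *If $h_i>0$ and $h_j\ge0$, where $\{i,j\}$ is $\{0,3\}$ or $\{1,2\}$, it is a saddle.*

**PROOF.** The Hessian is the form $\sum h_iv_i^2$ on the hyperplane $v_0+v_3=v_1+v_2$. This gives (a), and the direction $v_i=-v_j$ gives (c). In (b), the form is negative definite on a plane, and its determinant is a positive multiple of $(\prod h_i)\sum1/h_i$. □

### 3.2 Tracks

A *core* is an open interval of a branch on which, for $t\neq0$, exactly one coordinate is convex. Its ends are taken among $-\min(a_0,a_3)$, $0$ and $a_1$. If a core contains $t=0$, each of the pairs $\{0,3\}$ and $\{1,2\}$ has one small root, so $G$ is analytic there.

At a nonzero end of a core, exactly one coordinate reaches its double root. The solution curve turns back smoothly, and continues with the other root of that coordinate toward $t=0$. We call this piece, including the turning point, a *tail*. Past the turning point, a tail has either no convex coordinate or two.

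A *track* is a core together with its tails. We orient it so that $t$ increases on the core, and hence decreases on the tails.

**CLAIM 4.** *Along a track, the derivative of $G$ is positive at maxima and negative at saddles. It is positive on tails with no convex coordinate, and negative on the other tails. On each tail it has the same sign as near the adjacent end of the core.*

**PROOF.** On the core, use Claim 3(b). With no convex coordinate, $dG/dt=\sum1/h_i<0$.

With two convex coordinates, divide each $z_i$ by $|t|$, which leaves $G$ unchanged. At a positive level, $m/|t|$ increases with $|t|$, by (5). At a negative level, both $|m|/|t|$ and $\ell/|t|=1/((N+|t|)|m|)$ decrease with $|t|$. Hence $dG/dt>0$.

At a turning point, use the coordinate at its double root as the parameter. The other coordinates are stationary, so $G$ has nonzero derivative. Claim 3(a,c) completes the proof. □

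Let $W$ be an alternating word in $+$ and $-$. A function or measure *has type $W$* if its domain can be cut into consecutive intervals, possibly empty, on which it weakly has these signs.

We say that a collection of tracks *carries at most $(p,q)$* if it contains at most $p$ maxima and at most $q$ saddles. By Claim 4, if $dG/dt$ has type $W$ on a core, its track carries at most $(p,q)$, where $p$ and $q$ count the plus and minus signs of $W$.

## 4. RULES OF SIGNS

### 4.1 Integral Representations

The next claim is classical [9]. We include its short proof.

**CLAIM 5.** *Let $\nu$ be a signed measure of type $W$ on a closed interval $J$, and let $p>0$. Let $I$ be an open interval with $1-tu>0$ on $I\times J$. If $E(t)=\int(1-tu)^{-p}d\nu(u)$ converges absolutely, then $E$ has type $W$ on $I$.*

**PROOF.** Induct on the length of $W$, the case of one letter being clear. Let $u_0$ be the first cut point. Then
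$$\frac{d}{dt}\big[(1-tu_0)^pE\big]=p(1-tu_0)^{p-1}\int\frac{u-u_0}{(1-tu)^{p+1}}\,d\nu(u).$$
The measure $(u-u_0)\nu$ has type $W$ with its first letter deleted. By induction, so does this derivative. A function with such a derivative has type $W$. □

Write $K[\xi](t)=\int\xi(u)(1-tu)^{-2}du$. Let $\chi_i$ be the indicator of $(0,1/N_i)$, and put $\psi_i(u)=(N_iu-1)/A_i^2$. We have $\psi_i(u)\ge u^2/4$ exactly on $[1/b_i,1/a_i]$. Define
$$\omega_i(u)=\frac1\pi\arccos\frac{u}{2\sqrt{\psi_i(u)}}$$
on that interval, and $\omega_i=0$ elsewhere. Then $\omega_i$ is Hölder continuous and $0\le\omega_i<1/2$.

**CLAIM 6.** (a) *For $t<a_i$,*
$$-\ln\ell_i(t)=\int\frac{\omega_i(u)}{u(1-tu)}\,du.\tag{6}$$

(b) *Let $a_i<a_j$. If $b_j\le b_i$, then $\omega_j\le\omega_i$. If $b_i<b_j$, there is $\sigma\in(a_i,b_i]$ such that $\omega_i\le\omega_j$ for $u\le1/\sigma$, and $\omega_i\ge\omega_j$ for $u\ge1/\sigma$.*

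**PROOF.** (a) Continue (4) to the complement of $[a,b]$ in the Riemann sphere, with the square root asymptotic to $-t$. The singularity at $t=N$ is removable, $\ell$ has no zeros, and $\ell(\infty)=1$. At $s\in(a,b)$, the boundary value from above has argument $-\pi\omega(1/s)$. Cauchy's formula gives $-\ln\ell(t)=\int_a^b\omega(1/s)(s-t)^{-1}ds$. Substitute $u=1/s$.

(b) For fixed $u$, the value $\omega$ is a nondecreasing function of $\psi$. Also, $\psi_i-\psi_j$ is affine. In the first case it is nonnegative at both ends of the support of $\omega_j$. In the second it is negative at $1/b_j$ and positive at $1/a_i$. Take $1/\sigma$ to be the larger of its root and $1/b_i$. □

For a pair with one small and one large root, define
$$U_{ij}(t)=\ln\frac{m_i(t)\ell_j(t)}t=-\ln(N_i-t)-\ln\ell_i(t)+\ln\ell_j(t).$$
By (6), $U_{ij}'=K[\xi_{ij}]$ with $\xi_{ij}=\chi_i+\omega_i-\omega_j$. If $a_i<a_j$, Claim 6 gives the following types.

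- If $b_j\le b_i$, then $\xi_{ij}\ge0$ and $\xi_{ji}$ has type $+-$.
- If $b_i<b_j$, then $\xi_{ij}$ has type $+-+$, with cuts at $1/N_i$ and $1/\sigma$. Also $\xi_{ji}$ has type $+-$, with its cut at $1/\sigma$.

For a pair $z_k,z_l$ at level $-t<0$, define $V(t)=\ln|t/(z_kz_l)|$. Since $1/t=\int_0^\infty(1+tu)^{-2}du$, we have $V'(t)=K[\rho](-t)$, where $\rho$ is the following function on $u>0$:

| roots | $\rho$ | type |
|---|---|---|
| both large | $1-\omega_k-\omega_l$ | $+$ |
| $z_k$ small, $z_l$ large | $\xi_{kl}$ | as above |
| both small | $\chi_k+\chi_l+\omega_k+\omega_l-1$ | $+-$ |

In the middle row $V(t)=-U_{kl}(-t)$, and the formula holds for all $t>-\min(a_k,a_l)$.

The next claim, proved in the appendix, lets us use the inequality $z_0>|z_3|$.

**CLAIM 7.** *Let $a_i<a_j$.*

(a) *$\int_0^v\xi_{ij}>0$ for every $v>0$, and $U_{ij}'>0$ on $(-\infty,0]$.*

(b) *If $m_i(t)<\ell_j(t)$ for some $t\in(0,a_i)$, then $U_{ij}'>0$ on $(-\infty,t]$.*

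(c) *If $\ell_i(t_0)<\ell_j(t_0)$ for some $t_0\le a_i$, then $U_{ij}'>0$ on $(-\infty,a_i)$. If moreover $t_0\le0$, then $U_{ij}''>0$ on $(0,a_i)$.*

### 4.2 Twin Tracks

Fix a choice of roots for $z_0,z_3$, with its functions $V$ and $\rho$. The *twin tracks* over $(t_0,a_1)$ have $(z_1,z_2)=(m_1,\ell_2)$ and $(z_1,z_2)=(\ell_1,m_2)$ on their cores. Their tails at $a_1$ supply the choices $(\ell_1,\ell_2)$ and $(m_1,m_2)$, respectively. On the two cores $G$ equals
$$G_{ij}=U_{ij}+V,\qquad G_{ij}'=K[\check\rho+\xi_{ij}],\qquad ij\in\{12,21\},\tag{7}$$
where $\check\rho(u)=\rho(-u)$.

Counting each twin separately is not sharp enough. The next proposition shows that they cannot both reach their individual bounds.

**PROPOSITION 1.** (a) *If $\rho\ge0$ and $t_0=0$, the twins together carry at most $(2,1)$.*

(b) *Suppose $\rho$ has type $+-$, and either $t_0=0$ or the tails at $t_0$ have two convex coordinates. Then the twins together carry at most $(2,3)$.*

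**PROOF.** We show that the first two columns of the following table always hold, and that at least one of the last two holds. Each entry gives a type and the resulting bound for that track.

| | $G_{12}'$ | $G_{21}'$ | $G_{12}$ | $G_{21}$ |
|---|---|---|---|---|
| (a) | $+-+$, $(2,1)$ | $+-$, $(1,1)$ | $-+$, $(1,0)$ | $-$, $(0,0)$ |
| (b) | $-+-+$, $(2,2)$ | $-+-$, $(1,2)$ | $+-+$, $(1,1)$ | $+-$, $(0,1)$ |

The last two columns count upward and downward crossings of zero. These types extend from the cores to the whole tracks. Indeed, $G$ increases on the final tail of the first twin, and decreases on every other tail. Adding the bounds then proves the proposition.

The first two columns follow from (7) and Claim 5. If $b_2\le b_1$, then $\xi_{12}\ge0$, so $G_{12}'$ has type $+$ in (a) and $-+$ in (b). This gives the third column.

Suppose $b_1<b_2$, and take $\sigma$ from Claim 6. Using boundary values from the upper half plane, put
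$$\gamma_{ij}=V(\sigma)+\ln\big|m_i(\sigma)\ell_j(\sigma)/\sigma\big|.$$
Since $\sigma\in[a_1,b_1]$, the roots $m_1(\sigma)$ and $\ell_1(\sigma)$ are complex conjugates. Since $0<\sigma<b_2$, we have $|m_2(\sigma)|\le|\ell_2(\sigma)|$. Thus $\gamma_{21}\le\gamma_{12}$, and so $\gamma_{12}\ge0$ or $\gamma_{21}\le0$.

The function $\omega_1-\omega_2$ is Hölder continuous and vanishes at $1/\sigma$. By dominated convergence, the difference of the two formulas (6) therefore extends to $t=\sigma$. Subtracting the values at $t$ and at $\sigma$ gives
$$\frac{G_{ij}(t)}{\sigma-t}=\frac{\gamma_{ij}}{\sigma-t}-\int\frac{(\check\rho+\xi_{ij})(u)}{(1-\sigma u)(1-tu)}\,du.$$
This is a transform as in Claim 5, with $p=1$. Its measure has density $-(\check\rho+\xi_{ij})/(1-\sigma u)$ and an atom $\gamma_{ij}/\sigma$ at $1/\sigma$.

The denominator cancels the sign change of $\xi_{ij}$ at $1/\sigma$. If $\gamma_{12}\ge0$, the measure for $G_{12}$ has the type in the third column. If $\gamma_{21}\le0$, the measure for $G_{21}$ has the type in the fourth. □

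## 5. TREES WITH POSITIVE EDGE LENGTHS

**PROPOSITION 2.** *For generic data with $N_0>N_3$, the critical points of $F$ comprise at most three maxima and at most three saddles.*

**PROOF.** We first record two consequences of $z_0>|z_3|$.

- If $a_0<a_3$, then $b_0>b_3$, and Claim 6 gives $\ell_0\le\ell_3$. So $z_3$ is a small root.
- If $a_3<a_0$ and $t<0$, then $z_0$ is a large root. Indeed, $(a-\lambda)(N-a-\lambda)$ is increasing in both $a$ and $N$ for $\lambda<a\le N/2$. Hence (4) gives $m_0<m_3$ at positive levels.

In both cases, a critical point with $t<0$ has $(|z_0|,|z_3|)$ on the branch $(\ell_0,m_3)$ or on its continuation past the turning point.

**Case 1: $A_0<0$.** Since $z_0>0$, it is a small root at a negative level. So $t>0$, and then $z_1,z_2,z_3>0$. The root $z_3$ is small if $A_3<0$ and large if $A_3>0$. All critical points thus lie on one pair of twins over $(0,a_1)$.

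If $A_3>0$ and $a_0<a_3$, then $\rho=\xi_{03}\ge0$, and the twins carry at most $(2,1)$. Otherwise $\rho$ has type $+-$, and they carry at most $(2,3)$.

**Case 2: $A_0>0>A_3$.** If $t>0$, all $z_i$ are positive, so $z_0$ is large and $z_3$ is small. If $t<0$, then $z_3<0$, so exactly one of $z_1,z_2$ is small. All critical points lie on the twins over $(-\min(a_0,a_3),a_1)$ with $V(t)=-U_{30}(-t)$ and $\rho=\xi_{30}$.

If $a_0<a_3$, Proposition 1(b) gives at most $(2,3)$. Assume now that $a_3<a_0$. By (7), $G_{21}'$ has type $+-+-$, so the second twin carries at most $(2,2)$.

Cut each twin at its first critical point or at the point $t=0$ of its core, whichever comes first, and discard what precedes the cut. By Claim 7, $V'>0$ on what remains of the core. Here we use part (b) if the cut is a critical point on the core, and part (c) if it is on the initial tail. Also $U_{12}'>0$ for $t\le0$. So $G$ increases along the remainder of the first twin up to $t=0$.

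For $0<t<a_1$, integration by parts gives
$$G_{ij}'(t)=2t\int_{-\infty}^{1/a_1}\frac{\Xi_{ij}(v)}{(1-tv)^3}\,dv,\qquad\Xi_{ij}(v)=\int_v^\infty(\check\xi_{30}+\xi_{ij}).\tag{8}$$
On $v>0$, the function $\Xi_{12}$ has type $+-+$ and $\Xi_{21}$ has type $+-$. On $v\le0$, Claim 7(a) gives $\Xi_{ij}(v)\ge U_{ij}'(0)$. Since $U'_{12}(0)>0$, Claim 5 shows that $G_{12}'$ has type $+-+$ on $(0,a_1)$. The first twin therefore carries at most $(2,1)$, and there are at most three saddles in all.

Suppose the first twin has two maxima. Then $G_{12}'(t_*)<0$ for some $t_*>0$, and hence $U_{12}'(t_*)<0$. The identity
$$U_{12}'+U_{21}'=\frac1{N_1-t}+\frac1{N_2-t}$$
gives $U_{21}'(t_*)>0$. Since $U_{21}'$ has type $+-$, it is nonnegative for all $t\le0$.

So $G$ increases along the remainder of the second twin up to $t=0$. By (8), $G_{21}'$ has type $+-$ afterwards. The second twin then has at most one maximum, which makes at most three in all.

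**Case 3: $A_0,A_3>0$.** The critical points lie on three families.

- X: the twins over $(0,a_1)$, with $z_0,z_3$ both large.
- Y: the track with $t<0$ and $z_1,z_2$ both large.
- Z: the track with $t<0$ and $z_1,z_2$ both small.

By Proposition 1(a), X carries at most $(2,1)$. A critical point on X has $d_1d_2>z_1z_2=z_0z_3>d_0d_3$, and one on Y has the reverse inequalities. So X and Y are not both occupied.

On the cores of Y and Z put $\tau=-t$. Then $-G=U_{30}(\tau)+V(\tau)$, where $V$ now belongs to the pair $z_1,z_2$. Thus $dG/dt=U_{30}'(\tau)+V'(\tau)$. We read types in the order of increasing $\tau$.

On Y we have $\rho>0$. If $a_0<a_3$, the derivative has type $+-$. If $a_3<a_0$, Claim 7(b,c) shows that $G$ increases along the track from its first critical point on. In either case Y carries at most $(1,1)$.

On Z the derivative has type $-+-+$, so Z carries at most $(2,2)$. This settles the case in which X has no critical point.

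If X has a critical point, then $\ell_3<\ell_0$ at a negative level, so $a_3<a_0$. By Claim 7(c), $U_{30}$ is increasing and convex on $(0,a_3)$, and hence convex in $\ln\tau$. On Z,
$$V(\tau)=-\ln\tau+\sum_{k=1,2}\ln\Big(\sqrt{a_kb_k}+\sqrt{(a_k+\tau)(b_k+\tau)}\Big).$$
This too is convex in $\ln\tau$, because log-convexity is preserved by sums, products and square roots. So the derivative has type $-+$, and Z carries at most $(1,1)$. The total is at most $(3,2)$. □

With Claims 1 and 2, this proves the bound of three in Theorem 1.

## 6. PENDANT EDGES OF LENGTH ZERO

We now count all local maxima of $F$ on $D$, including those with $|x|=1$ or $|y|=1$. Let
$$B(x,y)=A_0+A_1x+A_2y+A_3xy,\qquad S=\{(x,y)\in[-1,1]^2:B>0\}.$$

**CLAIM 8.** *The number of local maxima of $F$ on $D$ is at most the number of saddles plus the number of components of $S$.*

**PROOF.** In $w$, the function $F$ is strictly concave, vanishes at $0$ with slope $B$, and tends to $-\infty$ at $1$. So $\Phi(x,y)=\max_{0\le w<1}F$ is continuous on the square, positive exactly on $S$, and smooth there. Its local maxima and critical points in $S$ correspond to those of $F$.

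We use Morse theory with inequality constraints [8]. A Kuhn–Tucker point is a point where no feasible direction has positive derivative. When these points are nondegenerate, a compact superlevel set changes its homotopy type only at their values. Each such point attaches one cell, whose dimension is the number of positive eigenvalues of the Hessian along the face containing it.

For fixed $x$, the function $F$ has negative definite Hessian in $(w,wy)$, and symmetrically for fixed $y$. With genericity, this shows that every Kuhn–Tucker point of $\Phi$ in $S$ on the boundary of the square is a nondegenerate local maximum. The Kuhn–Tucker points in $S$ are isolated and form a semialgebraic set, so there are finitely many.

Now lower the level from $\max\Phi$ toward $0$. Each local maximum creates a component, and each saddle reduces the number of components by at most one. The superlevel sets exhaust $S$. □

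**CLAIM 9.** *The set $S$ has at most two components. If it has two, there is at most one saddle.*

**PROOF.** Since $B$ is affine in each variable, every component contains a corner, and adjacent corners in $S$ are connected. So if $S$ is disconnected, it has two components and contains exactly two opposite corners.

Summing $B$ over each pair of opposite corners then gives $|A_0|\le|A_3|$. Moreover, $\partial_xB$ has opposite signs at $y=\pm1$. So $B$ equals the constant $A_0-A_1A_2/A_3$ on a horizontal segment across the square. If this constant were positive, $S$ would be connected. Hence
$$|A_0|\le|A_3|,\qquad A_0\le A_1A_2/A_3.$$

We go through the cases of Proposition 2. Case 2 is impossible.

In Case 1 with $A_3>0$, we have $a_0b_0\le a_3b_3$ and $N_0>N_3$. Thus $a_0<a_3$, and there is at most one saddle.

In Case 1 with $A_3<0$, we have $A_0A_3\ge A_1A_2$. By (5),
$$z_0z_3<\frac{t^2}{A_0A_3}\le\frac{t^2}{A_1A_2}<z_1z_2,$$
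so there is no critical point.

In Case 3 we have $A_0A_3\le A_1A_2$. The same estimate, with the pairs exchanged, shows that Z has no critical point. Only one of X and Y can be occupied, and it has at most one saddle. □

By Proposition 2 and Claims 8 and 9, $F$ has at most four local maxima on $D$. This completes the upper bounds in Theorem 1.

## 7. DATA THAT ATTAIN THE BOUNDS

The two examples are symmetric, and so not generic. We use only Claim 1, Claim 3 and formulas for individual roots, none of which needs genericity.

**THEOREM 3.** *For every $M\ge3600$, the data*
$$\hat s=[M,\,1,\,9,\,400,\,1,\,300,\,200,\,9]$$
*have three positive strict local ML points. At each of them, all edge lengths tend to zero as $M\to\infty$.*

**PROOF.** Here $N_0\ge4000$, $d_0\ge4/5$ and $(N_3,A_3)=(500,100)$. For $i=1,2$ we have $(N_i,A_i)=(10,8)$, so $a_i=2$ and $b_i=8$.

For $0<t<2$ take $z=(\ell_0(-t),m_1(t),\ell_1(t),\ell_3(-t))$, so that $z_1z_2=t/(10-t)$. As $t\to0$, this is less than $z_0z_3$. At $t=2$ it equals $1/4$, whereas $z_3<1/4$ because $\varphi_3(1/4)=-20/3$. So $G$ has a zero in $(0,2)$.

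At this zero $0<z_1<z_2<4/5<z_0$, and $dG/dt=1/(10-t)+V'>0$. Claim 3(b) gives a maximum with $0<x<y<1$. Exchanging $x$ and $y$ gives a second.

For $0<\tau\le5$ take $z=(\ell_0(\tau),m_1(-\tau),m_1(-\tau),\ell_3(\tau))$. These roots exist, since $a_3=250-\sqrt{60000}>5$ and $\varphi_0(1/2)>5$. As $\tau\to0$ we have $z_1z_2<z_0z_3$. At $\tau=5$ we have $z_3=1/9$ and $|z_1|=5/(4+\sqrt{91})>1/3$, so the inequality is reversed.

At the resulting zero, $|z_1|<1/2<z_0$ and all $h_i<0$. This is a third maximum, with $-1<x=y<0$.

It remains to check (2). Since $\varphi_0(1-400/N_0)<-2$, all three points have $w<1-400/N_0$. Also $R=R'=(N_0+10)/510$, so $R^{-2}<400/N_0$. Thus $w<1-R^{-2}$, which implies (2).

Finally, as $M\to\infty$ we have $c,c'\to1$ and $\theta_5\ge w\ge\ell_0(5)\to1$. □

For $M=3600$, the three points have $w\approx0.80$, with $(x,y)$ approximately $(0.31,0.86)$, $(0.86,0.31)$ and $(-0.42,-0.42)$. The third is not a global maximum, since replacing $(x,y)$ by $(-x,-y)$ raises its likelihood.

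**THEOREM 4.** *The data $\hat s=[14,5,5,4,5,6,0,5]$ have four strict local ML points.*

**PROOF.** Here $(N_i)=(18,10,10,6)$, $(A_i)=(10,0,0,6)$ and $R=R'=7/4$.

At $(w,x,y)=(\frac12,\frac12,\frac12)$, equations (3) hold with $t=-2/3$, and
$$(h_0,h_1,h_2,h_3)=\Big(-\frac{44}9,-\frac{64}{45},-\frac{64}{45},\frac{16}{27}\Big),\qquad\sum\frac1{h_i}=\frac9{32}-\frac9{44}>0.$$
This is a strict maximum, and (2) amounts to $1/2<11/15$.

On the line $x=y=1$, the function $F$ is maximized at $w=4/11$. There
$$\partial_xF=\partial_yF=\frac{w(6-16w)}{1-w^2}>0.$$
So this point is also a strict local maximum on $D$, and (2) amounts to $w<1$.

The symmetry $(x,y)\mapsto(-x,-y)$ gives the other two points. □

All the maxima in Theorems 3 and 4 are nondegenerate, so they survive small changes in the data. Theorem 1 is now proved.

## 8. CONCLUDING REMARKS

The factorization (1) shows what the clock contributes. On the clock-like fork we have $x=y=0$, so $F$ is a strictly concave function of $w$, stationary at $d_0$. This is the closed form solution of [3]. Releasing $x$ and $y$ raises the largest number of strict local maxima from one to three for positive trees, and to four for resolved trees. By Theorem 3, a high proportion of constant sites does not restore uniqueness.

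Our count excludes infinite edges and the star tree, on which the three topologies meet. On the star, inequality (2) becomes an equality constraint and the variables no longer separate. Its likelihood equations have 92 complex solutions for generic data [7], and we do not know its largest number of local maxima. It would also be interesting to find similar densities for models with four states.

## APPENDIX

## A. PROOF OF CLAIM 7

**(a)** Let $\omega_*(u)=\frac1\pi\arccos\sqrt{a_iu}$ on $(0,1/a_i]$, and let it be zero elsewhere. On the support of $\omega_j$,
$$\cos^2(\pi\omega_j)=\frac{a_jb_ju^2}{N_ju-1}\ge a_ju\ge a_iu.$$
So $\omega_j\le\omega_*$, and likewise $\omega_i\le\omega_*$. Hence $\xi_{ij}\ge\xi_*:=\chi_i+\omega_i-\omega_*$. The function $\xi_*$ is positive on $(0,1/N_i)$ and nonpositive afterwards.

By (4) and (6),
$$\int(\chi_i+\omega_i)=\frac{d}{dt}\ln\frac{m_i(t)}t\Big|_{t=0}=\frac1{4a_i}+\frac1{4b_i}.$$
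Since $\int\omega_*=1/(4a_i)$, we get $\int\xi_*=1/(4b_i)>0$. Therefore $\int_0^v\xi_{ij}\ge\int_0^v\xi_*>0$ for all $v>0$.

For $t\le0$, the weight $(1-tu)^{-2}$ is positive and nonincreasing in $u$. Integration by parts then gives $K[\xi_{ij}](t)>0$.

**(b)** The statement involves only the $|A_i|$, so take $A>0$. We have
$$\varphi(z)=a-\frac{(\sqrt b\,z-\sqrt a)^2}{1-z^2},\qquad\varphi'(z)=-\frac{2(\sqrt b\,z-\sqrt a)(\sqrt b-\sqrt a\,z)}{(1-z^2)^2}.$$
For a root $z$ at level $t\in(0,a)$, put $\Gamma=(1-z^2)^{-1/2}$ and $k=\pm\sqrt{1-t/a}$, with the plus sign for the large root. Then $\sqrt b\,z=\sqrt a\,(1+k/\Gamma)$. Substitution gives $h=-2a(k\Gamma+k^2\Gamma^2)$, so
$$1-\frac ht=\kappa(k,\Gamma):=1+\frac{2(k\Gamma+k^2\Gamma^2)}{1-k^2}.$$

For $0<k<1$ and $\Gamma>1$, the function $\kappa$ is positive and increasing in both arguments, and
$$\kappa(k,\Gamma)\,\kappa(-k,\Gamma)=1+\frac{4k^4\Gamma^2(\Gamma^2-1)}{(1-k^2)^2}>1.$$

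Let $\kappa_i=\kappa(-k,\Gamma)$, with $k>0$, belong to $m_i(t)$, and let $\kappa_j$ belong to $\ell_j(t)$. The last display shows that $\kappa_i>0$. The hypotheses $a_j>a_i$ and $\ell_j>m_i$ give $\kappa_j>\kappa(k,\Gamma)$. Hence $\kappa_i\kappa_j>1$. Since $h_i>0>h_j$,
$$tU_{ij}'(t)=\frac t{h_i}+\frac t{h_j}-1=\frac{1-\kappa_i\kappa_j}{(1-\kappa_i)(1-\kappa_j)}>0.$$
The inequality $m_i<\ell_j$ persists at smaller positive levels, and part (a) covers the remaining ones.

**(c)** By continuity we may take $t_0<a_i$. By Claim 6, the function
$$g(u)=\frac{\omega_i(u)-\omega_j(u)}{u(1-t_0u)}$$
has type $-+$ on $(0,1/a_i]$ and has positive integral. Its integral therefore stays positive after multiplication by any positive nondecreasing weight.

For $t_0\le t<a_i$, the weight $(1-t_0u)/(1-tu)$ gives $\ell_i(t)<\ell_j(t)$. So $m_i<\ell_j$ at levels arbitrarily close to $a_i$, and part (b) applies.

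If $t_0\le0<t<a_i$, the weight $2u^2(1-t_0u)/(1-tu)^3$ gives
$$U_{ij}''(t)=\frac1{(N_i-t)^2}+\int\frac{2u\,(\omega_i-\omega_j)(u)}{(1-tu)^3}\,du>0.\qquad\square$$
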